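# Learning Sparse Updates of Smoothed Deep Networks from Rank-One Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known network of width $p$ and any constant depth is modified in $s$ unknown weights. We recover the modification to accuracy $O(\varepsilon)$ from $O(s\log(p/\varepsilon))$ scalar observations, each a Gaussian projection of the output at a random input. Each layer may be any Lipschitz map, provided that a known Gaussian matrix of small constant norm is added to it and that its activation has slopes bounded away from zero. The modification may be adversarial and may have any constant spectral norm, so the network need not be close to its linearization. We assume that the inputs are noisy Lipschitz images of Gaussians, that $s\lesssim p/\log^2(p/\varepsilon)$, and that the activations of the original network stay well below $\sqrt{p/s}$. The algorithm is first-order, converges linearly from zero, and tolerates a small constant fraction of outliers. For inverse-polynomial $\varepsilon$, its sample complexity is optimal up to a constant factor.**

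***Index Terms*—Sparse recovery, graph sketching, deep networks, fine-tuning, linear convergence.**

## I. Introduction

Large neural networks are typically trained once and then edited many times. The edits are often sparse. Some fine-tuning methods change a small set of weights by design [2], and a hardware attack may corrupt only a handful [3]. A network is a weighted graph, so such an edit is a sparse *difference graph*. We would like to find it from a number of observations governed by the size of the edit.

For ordinary graphs, this is the problem of graph sketching [4]. Hegde [1] gave a projected sub-gradient method that recovers an $s$-edge difference graph from $O(s\log p)$ random cuts. He observed that it also learns a quadratic network $x\mapsto\sum_j\alpha_j\langle w_j,x\rangle^2$ when the matrix $\sum_j\alpha_jw_jw_j^T$ is sparse, and suggested slowly evolving weights as a source of such sparsity.

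Two obstacles separate this observation from a theorem about evolving networks. First, the observations are not linear in the weights. Even in the quadratic case, changing one entry of a dense $w_j$ changes a whole row and column of the matrix. Second, linearizing in the weights is valid only for small edits. A large sparse edit can contain a deep network of its own, and learning depth-three networks from Gaussian inputs is hard under a cryptographic assumption [5]. We show that both obstacles can be overcome, at every constant depth, once the original network carries a small known random perturbation.

### A. Setup

Fix a depth $L$, a bound $\Lambda\ge2$, and a noise level $\tau\in[1/\Lambda,1]$. We write $\|\cdot\|$ for the Euclidean and spectral norms. An update $\Delta=(\Delta_1,\dots,\Delta_L)$ of $p\times p$ matrices defines the network $h_0=x$,
$$z_l=B_l(h_{<l})+(\tau G_l+\Delta_l)h_{l-1},\qquad h_l=\sigma_l(z_l),\tag{1}$$
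where $h_{<l}=(h_0,\dots,h_{l-1})$. The learner knows each of the following.

- The *blocks* $B_l$ are arbitrary fixed maps into $\mathbb R^p$ with $\|B_l(0)\|\le\Lambda\sqrt p$ and $\|B_l(h_{<l})-B_l(h'_{<l})\|\le\Lambda\max_{m<l}\|h_m-h'_m\|$.
- The matrices $G_l$ have independent $N(0,1/p)$ entries.
- The activations $\sigma_l$ act entrywise and vanish at $0$. All their difference quotients lie in $[1/\Lambda,1]$.

The main example is $B_l=W_lh_{l-1}+b_l$ with leaky ReLU activations. This is a trained network whose owner has added noise to the weights, in the spirit of smoothed analysis [6].

The *base network* is the one with $\Delta=0$. It is *$M$-bounded at $x$* if all coordinates of its layers $h_0,\dots,h_L$ lie in $[-M,M]$. An update is *admissible* if it has at most $s$ nonzero entries and $\|\Delta_l\|\le\Lambda$ for all $l$. A weight may therefore change by a constant, which is $\sqrt p$ times the scale of the entries of $G_l$.

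We observe $x_i$, $v_i$ and
$$y_i=\langle v_i,h^\Delta_L(x_i)\rangle+e_i,\qquad x_i=\Phi(\xi_i)+\tau\xi_i',\qquad i=1,\dots,n.\tag{2}$$
Here $v_i,\xi_i,\xi_i'$ are independent standard Gaussian vectors in $\mathbb R^p$, and $e_i$ is an error. The map $\Phi$ is fixed and $\Lambda$-Lipschitz, with $\|\Phi(0)\|\le\Lambda\sqrt p$. It need not be known. Standard Gaussian inputs are a special case.

For one linear layer, subtracting the base network from (2) leaves $v_i^T\Delta_1x_i+e_i$, the Gaussian analogue of a cut sketch. We prove that the sample and time bounds of [1] persist for the whole class (1), up to logarithmic factors in the time and the dependence on the target accuracy.

### B. Techniques

The main ingredient is that the perturbation copies every hidden layer into the output. Suppose that two sparse updates are run on the same input. Multiply the difference of their outputs by $G_{l+1}^T\cdots G_L^T$. On every small set of coordinates, the result is close to a known multiple of the difference of their $l$-th layers (Lemma 4). Related reversibility properties are known for purely random networks [7], [8]. Our version allows arbitrary blocks and holds uniformly over sparse changes to all layers.

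The residuals therefore give noisy targets for all hidden layers, with noise proportional to the current error. We refit the layers to these targets in order, as in target propagation [9]. Each fit is a sparse regression with a monotone link [10], [11]. The sketches have heavy tails, so we clip the residuals. Clipping plays the role that the sign function plays in [1], [12].

### C. Reading hidden layers at arbitrary inputs

The same lemma has a consequence that needs no input distribution. If the whole output vector is observed, then a *single* example reveals all hidden activations of the modified network (Theorem 2). The input only needs to have norm of order $\sqrt p$, be independent of the $G_l$, and give bounded base activations. By (1), each such example supplies approximate linear equations for every $\Delta_l$. Learning the update from vector labels thus reduces to linear regression.

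## II. Algorithm and Analysis

### A. Basics

Let $0<\varepsilon\le1$, $M\ge1$, $s\ge1$, and $q=\log(p/\varepsilon)$. For a constant $K$, we assume
$$p\ge K^2s\,(M^2+q^2),\qquad n=\lceil Ksq\rceil.\tag{3}$$

*Constants.* The letter $C$ denotes a constant, changing from line to line, that is at most a power of $\Lambda$ with exponent depending only on $L$. The other constants are fixed in the following order.

1. Lemma 3 gives $\alpha$ and $\nu$. Put $\chi=\alpha/(\Lambda\nu)$ and $k=\lceil10s/\chi^2\rceil\le Cs$.
2. The number $\eta>0$ is a sufficiently small negative power of $\Lambda$.
3. The number $K$ is a sufficiently large power of $1/\eta$.

No constant $C$ depends on $\eta$ or $K$. By (3), we may use
$$CM\sqrt k\le\eta\sqrt p,\qquad Ckq\le\eta^{10}n,\qquad Cnq\le\eta^2p.\tag{4}$$

*Iterates.* Let $P_k$ keep the $k$ entries of largest magnitude. Let $\Pi$ reduce all singular values above $\Lambda$ to $\Lambda$. This is the Frobenius projection onto a convex set, so it is nonexpansive. It preserves zero rows and zero columns.

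Let $\Theta$ be the set of $\theta=(A_l,\beta_l)_{l\le L}$ in which each matrix $A_l$ and each vector $\beta_l$ has at most $k$ nonzero entries and $\|A_l\|_F,\|\beta_l\|\le\eta\sqrt p$. The network $h^\theta$ is defined by
$$z_l=B_l(h_{<l})+(\tau G_l+\Pi(A_l))h_{l-1}+\beta_l,\qquad h_l=\sigma_l(z_l).$$
The base network $h^0$ and the true network $h^*=h^\Delta$ both belong to this family.

For a function $f$ of the input, put $\|f\|_n^2=\frac1n\sum_i\|f(x_i)\|^2$. The *features* of layer $l$ of $\theta$ are
$$\phi_i=(h_l^\theta(x_i)-\mu,\,1)\in\mathbb R^{p+1},\qquad\mu=\tfrac1n\textstyle\sum_ih_l^\theta(x_i).$$

*Backward maps.* Let $\kappa_l(x)=\frac1p\sum_j\sigma_l'(z^0_{l,j})$ be the average slope in layer $l$ of the base network. It exists almost surely and lies in $[1/\Lambda,1]$. Define $R_L=I$ and
$$R_l(x)=\frac{G_L}{\tau\kappa_L(x)}\cdots\frac{G_{l+1}}{\tau\kappa_{l+1}(x)}.$$

*Routine bounds.* Outside an event of probability $(L+3n)e^{-p/2}$, we have $\|G_l\|\le3$, $\|v_i\|\le2\sqrt p$, and $\|x_i\|\le4\Lambda\sqrt p$. Then $\|R_l\|\le C$. Moreover, each $h_l^\theta$ is $C$-Lipschitz in $x$ and satisfies $\|h_l^\theta(x_i)\|\le C\sqrt p$.

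If the base network is $M$-bounded at $x$, then $\|\Pi(A_l)h_{l-1}^0\|\le\Lambda M\sqrt k$. Induction over the layers gives
$$\|h_l^\theta(x)-h_l^0(x)\|\le C\big(M\sqrt k+\max_m\|\beta_m\|\big)\le C\eta\sqrt p.\tag{5}$$
In particular, we can fix $r_0=CM\sqrt s$ so that $\|h_l^*-h_l^0\|\le r_0$ and $\|\Delta_l\|_F\le r_0$.

### B. Layerwise projected descent

Let $\psi_\rho$ clip a real number to $[-\rho,\rho]$. Start from $\theta=0$. In round $t=0,1,\dots$, put $r=2^{-t}r_0$ and $\rho=r/\eta^4$. Stop if $r<\varepsilon/\eta$. Otherwise perform two steps.

**1) Form targets.** For all $l$ and $i$, set
$$T_{l,i}=h_l^\theta(x_i)+\psi_\rho\big(y_i-\langle v_i,h_L^\theta(x_i)\rangle\big)\,R_l(x_i)^Tv_i.$$

**2) Refit layers $l=1,\dots,L$ in order.** Let $\hat h_{<l}$ be the activations of the layers already refitted in this round, with $\hat h_0=x$. Let $\phi_i$ and $\mu$ be the features and mean of $\hat h_{l-1}$. Put
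$$c_i=B_l(\hat h_{<l}(x_i))+\tau G_l\hat h_{l-1}(x_i).$$
Starting from $U=0\in\mathbb R^{p\times(p+1)}$, repeat $\lceil2q/\chi\rceil$ times:
$$U\leftarrow P_k\big(U-g(U)/\nu\big),\qquad g(U)=\frac1n\sum_i\big(\sigma_l(c_i+U\phi_i)-T_{l,i}\big)\phi_i^T.\tag{6}$$
Write the result as $U=(A_l,b)$, where $b$ is the last column. Set $\beta_l=b-\Pi(A_l)\mu$.

**Theorem 1:** *There is a constant $K=K(L,\Lambda)$, polynomial in $\Lambda$ for each fixed $L$, such that under (1)–(3) the following holds with probability at least $1-p^{-s}$.*

*Suppose that the base network is $M$-bounded at $x_1,\dots,x_n$. Let $\Delta$ be any admissible update, and let $|e_i|\le\varepsilon$ for all but at most $n/K$ indices. Then, after $t$ rounds,*
$$\max_l\|A_l-\Delta_l\|_F\le2^{-t}r_0.$$
*The algorithm stops after $O(q)$ rounds, with error at most $K\varepsilon$.*

The update and the errors may depend on all the random variables. The algorithm takes $O(sp^2q^3)$ arithmetic operations, counting a $k\times k$ singular value decomposition as $O(k^3)$. It also evaluates each block $O(q)$ times per input. If the entries of $\Delta$ lie on a known grid of spacing $1/\mathrm{poly}(p)$, rounding recovers $\Delta$ exactly from $O(s\log p)$ observations.

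**Theorem 2:** *Let $p$ satisfy (3), and fix any $x$ with $\sqrt p/\Lambda\le\|x\|\le\Lambda\sqrt p$. With probability at least $1-e^{-p/K}$ over the $G_l$, the following holds. If the base network is $M$-bounded at $x$, then for every admissible $\Delta$, all layers $h_l^\Delta(x)$ can be computed to within $\varepsilon$ from $x$ and $h_L^\Delta(x)$. The computation takes $O(q)$ forward and backward passes.*

### C. Auxiliary lemmas

We use Gaussian concentration and the inequalities of Hoeffding and Bernstein for sub-Gaussian and sub-exponential sums [14]. We also use Stein's identity
$$\mathbb E[Xf(Y)]=\mathrm{Cov}(X,Y)\,\mathbb Ef'(Y),$$
for jointly Gaussian $X,Y$ with $X$ centered and $f$ Lipschitz.

Lemmas 3–5 are uniform over $\Theta$ and over sparse test vectors or matrices, which we normalize to unit length. Under the routine bounds, every expression in these lemmas is $\mathrm{poly}(p)$-Lipschitz in these parameters. Hence a deterministic net of $e^{Ckq}$ parameter choices approximates every expression to within $\varepsilon/p$. This error is absorbed in each bound.

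By (4), it therefore suffices to prove each estimate for *fixed* parameters, with failure probability $\mathrm{poly}(p)\,e^{-\eta^{10}n/C}$. For large $K$, all the failure probabilities then sum to at most $p^{-s}$. This is what "with high probability" means below.

The first lemma says that the hidden layers are well conditioned on sparse vectors.

**Lemma 3:** *There are $\alpha\le1\le\nu$ with $1/\alpha,\nu\le C$, independent of $k$, such that the following holds with high probability. For the features of any layer of any $\theta\in\Theta$, any $3k$-sparse unit vector $u$, and any $I\subseteq[n]$,*
$$\frac1n\sum_{i=1}^n\langle u,\phi_i\rangle^2\ge\alpha,\qquad\frac1n\sum_{i\in I}\langle u,\phi_i\rangle^2\le\frac\nu2\Big(\sqrt{|I|/n}+\eta^2\Big).$$

*Proof.* The constant coordinate of $\phi_i$ is orthogonal to the others over the sample, and its squares sum to $|I|$ on $I$. It therefore suffices to treat $u\in\mathbb R^p$.

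*Upper bound.* Condition on matrices $G_l$ of norm at most $3$. The variables $X_i=\langle u,h_l^\theta(x_i)-\mathbb Eh_l^\theta\rangle$ are independent, centered, $C$-Lipschitz functions of Gaussians. Thus $\mathbb E\exp(X_i^2/C)\le2$.

We have $2^j\binom nj\le e^{3\sqrt{jn}}$. By Markov's inequality and a union bound,
$$\sum_{i\in I}X_i^2\le C\big(3\sqrt{|I|n}+\eta^2n\big)\quad\text{for all }I,$$
except with probability $ne^{-\eta^2n}$. The case $I=[n]$ bounds the sample mean $\bar X$ by $C$ in absolute value. Since $\langle u,\phi_i\rangle=X_i-\bar X$, the upper bound follows.

*Lower bound.* Let $H_l$ be the $p\times n$ matrix with columns $h_l^\theta(x_i)$, and put $\gamma_l=(10\Lambda^2)^{-(l+1)}$. We show by induction that
$$\|H_lw\|\ge\gamma_l\sqrt p\quad\text{for all unit }w\in\mathbb R^n.\tag{7}$$

Condition on the inputs and on $G_1,\dots,G_{l-1}$, and assume (7) for $l-1$. The rows of $\tau G_lH_{l-1}$ are independent Gaussians with covariance at least $(\gamma_{l-1}/\Lambda)^2I$. Hence $H_l$ has the law of
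$$\sigma_l\big(Y+(\gamma_{l-1}/\Lambda)\,\Xi\big),$$
where $\Xi$ has independent standard normal entries and is independent of $Y$. By (2), this also holds for $l=0$, with $\sigma_0$ the identity and $\gamma_{-1}=1$. Condition on $Y$.

Take a linear combination of distinct entries of $H_l$ with a unit coefficient vector. As $\Xi$ moves along that vector, the combination increases at rate at least $\gamma_{l-1}/\Lambda^2=10\gamma_l$. Its density is therefore at most $(10\gamma_l\sqrt{2\pi})^{-1}$.

A ball of radius $2\gamma_l\sqrt N$ in $\mathbb R^N$ has volume at most $(2\gamma_l\sqrt{2\pi e})^N$. So a vector of $N$ independent such combinations lies in a given ball of this radius with probability at most $(\sqrt e/5)^N\le e^{-N}$.

Apply this to $H_lw$, with $N=p$. A $p^{-2}$-net of the unit sphere in $\mathbb R^n$ needs at most $(3p^2)^n\le e^{p/2}$ points, and the routine bounds give $\|H_l\|\le Cp$. This proves (7), with failure probability $e^{-p/2}$.

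Now apply it to $H_l^Tu$, with $N=n$. As centers, take the constant vectors with values on a grid of spacing $\gamma_l$ in $[-p,p]$. Except with probability $Cpe^{-n}$, the vector $H_l^Tu$ is at distance at least $\gamma_l\sqrt n$ from the constant vector given by its mean. We may take $\alpha=\gamma_L^2/2$. ∎

The next lemma is the core of the argument.

**Lemma 4:** *Fix $x$ with $\gamma_0\sqrt p\le\|x\|\le4\Lambda\sqrt p$. With probability at least $1-e^{-\eta^2p/C}$, the following holds if the base network is $M$-bounded at $x$. For all $\theta,\theta'\in\Theta$, with activations $h,h'$ at $x$, all $1\le l\le L$, and all $3k$-sparse $u$,*
$$\big|\langle R_lu,h_L-h_L'\rangle-\langle u,h_l-h_l'\rangle\big|\le C\eta\|u\|\Big(\max_m\|h_m-h_m'\|+\varepsilon\Big).$$

*Proof.* We first consider one layer. For vectors $a,h$ with $h\ne0$ and a standard normal $\zeta$, define
$$\bar\kappa(a,h)=\frac1p\sum_j\mathbb E\,\sigma'\big(a_j+\tau\|h\|\zeta/\sqrt p\big).$$
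Stein's identity gives $\mathbb E\langle Gu,\sigma(a+\tau Gh)\rangle=\tau\bar\kappa(a,h)\langle u,h\rangle$. When $h=0$, we read the right side as zero.

We claim that for any fixed vectors $a,a',h,h',u$,
$$\begin{aligned}\big|\langle Gu,\sigma(a+\tau Gh)-\sigma(a'+\tau Gh')\rangle&-\tau\bar\kappa(a,h)\langle u,h\rangle+\tau\bar\kappa(a',h')\langle u,h'\rangle\big|\\&\le\eta\|u\|\big(\|a-a'\|+\|h-h'\|\big),\end{aligned}\tag{8}$$
except with probability $4e^{-\eta^2p/C}$. To see this, add and subtract $\sigma(a'+\tau Gh)$. This gives two sums, each with independent terms.

- In the first, term $j$ is bounded in absolute value by $|(Gu)_j|\,|a_j-a_j'|$. It is sub-Gaussian with norm $O(\|u\|\,|a_j-a_j'|/\sqrt p)$.
- In the second, term $j$ is bounded in absolute value by $|(Gu)_j|\,|(G(h-h'))_j|$. It is sub-exponential with norm $O(\|u\|\,\|h-h'\|/p)$.

Hoeffding's and Bernstein's inequalities now give (8).

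Next we show that $\bar\kappa$ varies slowly. If $0\le f\le1$, the derivatives of $\mathbb Ef(b+v\zeta)$ in $b$ and $v>0$ are $\mathbb E[f\zeta]/v$ and $\mathbb E[f\cdot(\zeta^2-1)]/v$. Both are at most $1/v$ in absolute value. Averaging over $j$ gives
$$|\bar\kappa(a,h)-\bar\kappa(a',h')|\le\frac{\|a-a'\|+\|h-h'\|}{\tau\min(\|h\|,\|h'\|)}.\tag{9}$$

Now fix $\theta,\theta',l$ and a sparse unit vector $u$, and put $D=\max_m\|h_m-h_m'\|$. Let $u_l=u$ and $u_m=G_mu_{m-1}$ for $m>l$, so that $\|u_m\|\le C$. Write $z_m=a_m+\tau G_mh_{m-1}$, and likewise for $\theta'$ and the base network.

The vectors $a_m,a_m',h_{m-1},h_{m-1}',u_{m-1}$ depend only on $G_1,\dots,G_{m-1}$. We may therefore apply (8) conditionally in each layer. The lower bound on the slopes gives $\|z_m-z_m'\|\le\Lambda D$, so $\|a_m-a_m'\|\le CD$. Also $\|a_m'\|\le C\sqrt p$.

The induction proving (7), run with a single column, gives $\|h_m^0\|\ge\gamma_m\sqrt p$. By (5), $\|h_m\|$ and $\|h_m'\|$ are also at least $\sqrt p/C$. Write $\bar\kappa_m=\bar\kappa(a_m,h_{m-1})$, and define $\bar\kappa_m'$ and $\bar\kappa_m^0$ likewise. Hoeffding's inequality gives $|\bar\kappa_m^0-\kappa_m|\le\eta$, except with probability $2e^{-2\eta^2p}$. Together with (5) and (9), this yields
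$$|\bar\kappa_m-\bar\kappa_m'|\le CD/\sqrt p,\qquad|\bar\kappa_m-\kappa_m|\le C\eta.\tag{10}$$

Apply (8) to the pairs $(a_m',h_{m-1}')$ and $(0,0)$. This gives
$$|\langle u_m,h_m'\rangle|\le|\langle u_{m-1},h_{m-1}'\rangle|+C\eta\sqrt p.$$
At the start, $|\langle u,h_l'\rangle|\le M\sqrt{3k}+\|h_l'-h_l^0\|\le C\eta\sqrt p$. Hence
$$|\langle u_m,h_m'\rangle|\le C\eta\sqrt p\quad\text{for all }m\ge l.\tag{11}$$

Finally, apply (8) to the two networks. Up to an error $C\eta D$, the quantity $\langle u_m,h_m-h_m'\rangle$ equals
$$\tau\bar\kappa_m\langle u_{m-1},h_{m-1}-h_{m-1}'\rangle+\tau(\bar\kappa_m-\bar\kappa_m')\langle u_{m-1},h_{m-1}'\rangle.$$
By (10) and (11), this is $\tau\kappa_m\langle u_{m-1},h_{m-1}-h_{m-1}'\rangle$, up to a further $C\eta D$. Iterate from $m=L$ down to $l+1$, and divide by $\prod_{m>l}\tau\kappa_m\ge\Lambda^{-2L}$.

We used $M$-boundedness only in deterministic steps and never conditioned on it. A union bound over the net completes the proof. ∎

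By (7) and the routine bounds, Lemma 4 applies with high probability at every $x_i$. The third lemma controls the randomness of the sketch vectors.

**Lemma 5:** *The following holds with high probability, for all $\theta,\theta',\theta''\in\Theta$, all $l$, every level $\rho$ used by the algorithm, and all $3k$-sparse matrices $V$ with $\|V\|_F=1$. Let $\phi_i$ be the features of layer $l-1$ of $\theta''$, and put*
$$d_i=h_L^{\theta'}(x_i)-h_L^\theta(x_i),\qquad w_i=R_l(x_i)V\phi_i,\qquad\omega_i=\Pr_\zeta\big[|\zeta|\,\|d_i\|\le\rho\big].$$
*Then*
$$\Big|\frac1n\sum_i\Big(\psi_\rho(\langle v_i,d_i\rangle)\langle v_i,w_i\rangle-\omega_i\langle d_i,w_i\rangle\Big)\Big|\le C\eta^5\rho,\tag{12}$$
$$\frac1n\sum_{i\in I}|\langle v_i,w_i\rangle|\le C\big((|I|/n)^{1/4}+\eta^5\big)\quad\text{for all }I\subseteq[n].\tag{13}$$

*Proof.* Condition on inputs and matrices $G_l$ for which the routine bounds and Lemma 3 hold. Applying that lemma to each row of $V$ gives $\sum_i\|w_i\|^2\le Cn$.

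The terms in (12) are independent. They are centered by Stein's identity, and they are sub-Gaussian with norms $O(\rho\|w_i\|)$. So (12) fails with probability at most $2e^{-\eta^{10}n/C}$.

For (13), each signed sum $\sum_{i\in I}\pm\langle v_i,w_i\rangle$ is Gaussian with variance at most $Cn$. There are at most $e^{3\sqrt{jn}}$ such sums with $|I|=j$. Except with probability $ne^{-\eta^{10}n}$, all of them are at most $\big(2Cn(3\sqrt{jn}+\eta^{10}n)\big)^{1/2}$. ∎

The last lemma is a variant of the near-contraction property of hard thresholding [13] used in [1].

**Lemma 6:** *If $U^*$ has at most $2s<k$ nonzero entries, then for every $Y$,*
$$\|P_kY-U^*\|_F\le\Big(1+\sqrt{\tfrac{2s}{k-2s}}\Big)\|Y-U^*\|_F.$$

*Proof.* Let $S$ be the support of $U^*$, and let $J$ be the set of $k$ retained entries. Then
$$P_kY-U^*=(Y-U^*)_{J\cup S}-Y_{S\setminus J}.$$
Every entry of $Y$ on $J\setminus S$ is at least as large in magnitude as every entry on $S\setminus J$. Hence
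$$\|Y_{S\setminus J}\|_F^2\le\tfrac{2s}{k-2s}\|Y_{J\setminus S}\|_F^2\le\tfrac{2s}{k-2s}\|Y-U^*\|_F^2.\qquad∎$$

### D. Proof of linear convergence

*Proof of Theorem 1.* Assume the conclusions of Lemmas 3–5. The rest of the argument is deterministic. We show that each round starts with
$$\theta\in\Theta,\qquad\max_l\|h_l^\theta-h_l^*\|_n\le r,\qquad\max_l\|A_l-\Delta_l\|_F\le r.\tag{14}$$
This holds initially by the choice of $r_0$. Assume that it holds in a round with $r\ge\varepsilon/\eta$.

*Step 1: the targets are accurate on sparse tests.* Take $V,\phi_i,w_i,d_i$ as in Lemma 5, with $\theta'$ the true network. We claim that
$$\Big|\frac1n\sum_i\langle T_{l,i}-h_l^*(x_i),V\phi_i\rangle\Big|\le C\eta r.\tag{15}$$
The $i$-th term equals
$$\psi_\rho(\langle v_i,d_i\rangle+e_i)\langle v_i,w_i\rangle-\langle h_l^*(x_i)-h_l^\theta(x_i),V\phi_i\rangle.$$
We transform the first part into the second in four moves. Each changes the average by at most $C\eta r$.

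1. Remove $e_i$. This changes $\psi_\rho$ by at most $\varepsilon$, except at $n/K\le\eta^{20}n$ or fewer indices, where the change is at most $2\rho$. By (13), the cost is $C\varepsilon+C\eta^5\rho\le C\eta r$.
2. Replace the result by $\omega_i\langle d_i,w_i\rangle$. By (12), the cost is $C\eta^5\rho=C\eta r$.
3. Replace $\omega_i$ by $1$. The set $I=\{i:\|d_i\|>r/\eta^2\}$ has at most $\eta^4n$ elements. Outside $I$, Chebyshev's inequality gives $1-\omega_i\le\eta^4$. On $I$, Lemma 3 gives $\frac1n\sum_{i\in I}\|w_i\|^2\le C\eta^2$. By Cauchy–Schwarz and (14), the cost is $C\eta r$.
4. Replace $\langle d_i,w_i\rangle$ by $\langle h_l^*(x_i)-h_l^\theta(x_i),V\phi_i\rangle$. The vector $V\phi_i$ is $3k$-sparse, so Lemma 4 applies. By Cauchy–Schwarz, the cost is $C\eta(r+\varepsilon)\le C\eta r$.

This proves (15).

*Step 2: refitting one layer.* Suppose that the layers refitted so far satisfy the constraints defining $\Theta$. Put
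$$E_{l-1}=\max_{m<l}\|\hat h_m-h_m^*\|_n,\qquad U^*=(\Delta_l,\Delta_l\mu).$$
The matrix $U^*$ has at most $2s$ nonzero entries, and $U^*\phi_i=\Delta_l\hat h_{l-1}(x_i)$. By the Lipschitz bounds, $\sigma_l(c_i+U^*\phi_i)$ is within $CE_{l-1}$ of $h_l^*(x_i)$ in root mean square. Lemma 3 and (15) therefore give
$$\|g(U^*)_\Omega\|_F\le C(E_{l-1}+\eta r)\quad\text{whenever }|\Omega|\le3k.\tag{16}$$

Let $U$ and $U^+$ be consecutive iterates of (6). Let $\Omega$ be the union of the supports of $U$, $U^+$ and $U^*$, so that $|\Omega|\le3k$. We have
$$g(U)-g(U^*)=\mathcal H(U-U^*),\qquad\mathcal H(V)=\frac1n\sum_iD_iV\phi_i\phi_i^T,$$
where the $D_i$ are diagonal matrices of difference quotients of $\sigma_l$, with entries in $[1/\Lambda,1]$.

The operator $\mathcal H$ is self-adjoint. By Lemma 3, its compression to matrices supported on $\Omega$ has spectrum in $[\alpha/\Lambda,\nu]$. Thus $Y=(U-g(U)/\nu)_\Omega$ satisfies
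$$\|Y-U^*\|_F\le(1-\chi)\|U-U^*\|_F+\|g(U^*)_\Omega\|_F/\nu.$$
The matrix $U^+$ is a best $k$-term approximation of $Y$. By our choice of $k$, the factor in Lemma 6 is at most $1+\chi/2$. With (16), this gives
$$\|U^+-U^*\|_F\le(1-\chi/2)\|U-U^*\|_F+C(E_{l-1}+\eta r).$$

Initially $\|U-U^*\|_F=\|U^*\|_F\le p$. After $\lceil2q/\chi\rceil$ iterations, the contribution of this initial error is at most $\varepsilon\le\eta r$. Hence
$$\|(A_l,b)-U^*\|_F\le C(E_{l-1}+\eta r).\tag{17}$$

Since $\Pi(\Delta_l)=\Delta_l$, the same bound holds for $(\Pi(A_l),b)-U^*$. Each row of this matrix is $3k$-sparse. The new preactivation is $c_i+(\Pi(A_l),b)\phi_i$, so Lemma 3 gives
$$E_l\le C(E_{l-1}+\eta r).\tag{18}$$

*Step 3: closing the induction.* Since $E_0=0$, iterating (18) bounds every $E_l$, and the left side of (17), by $C\eta r$. This constant does not depend on $\eta$. We choose $\eta$ so that the bound is at most $r/2$.

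It remains to check, before moving to layer $l+1$, that layer $l$ satisfies the constraints of $\Theta$. The support of $\beta_l$ lies in the nonzero rows of $(A_l,b)$, so it has at most $k$ elements. Also $\|A_l\|_F\le2r_0$.

Let $S$ be the set of at most $2k$ nonzero columns of $\Pi(A_l)-\Delta_l$. From
$$\beta_l=(b-\Delta_l\mu)-(\Pi(A_l)-\Delta_l)\mu$$
and $\|\hat h_{l-1}-h_{l-1}^0\|_n\le2r_0$, we obtain
$$\|\beta_l\|\le r+2\Lambda\|\mu_S\|\le r+2\Lambda\big(M\sqrt{2k}+2r_0\big).$$
By (4), both $\|A_l\|_F$ and $\|\beta_l\|$ are at most $\eta\sqrt p$.

So (14) holds in the next round, with $r/2$ in place of $r$. At termination, $r<\varepsilon/\eta\le K\varepsilon$. Since $r_0\le p$, there are $O(q)$ rounds. ∎

*Proof of Theorem 2.* At the input $x$, the update adds the $s$-sparse vector $\beta_l^*=\Delta_lh_{l-1}^*$ to each preactivation. By (5), $\|\beta_l^*\|\le CM\sqrt s$. We use iterates $\theta=(0,\beta_l)_l$, starting from zero.

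Suppose that $\max_l\|h_l^\theta-h_l^*\|\le r$, where $\varepsilon\le r\le r_0$. Set
$$T_l=h_l^\theta+R_l^T(h_L^*-h_L^\theta).$$
Lemma 4 gives $\|(T_l-h_l^*)_\Omega\|\le C\eta r$ whenever $|\Omega|\le3k$. For $l=1,\dots,L$ in order, replace $\beta_l$ by $P_sY$, where
$$Y=\sigma_l^{-1}(T_l)-B_l(\hat h_{<l})-\tau G_l\hat h_{l-1}.$$

Put $E_l=\max_{m\le l}\|\hat h_m-h_m^*\|$. Let $\Omega$ be the union of the supports of $P_sY$ and $\beta_l^*$. Since $P_sY$ is a best $s$-term approximation of $Y_\Omega$, and $\sigma_l^{-1}$ is $\Lambda$-Lipschitz,
$$\|P_sY-\beta_l^*\|\le2\|(Y-\beta_l^*)_\Omega\|\le C(\eta r+E_{l-1}).$$
Thus (18) holds again, and $E_L\le r/2$. By (4), the new iterate lies in $\Theta$. Repeat until $r<\varepsilon$. ∎

## III. Examples and Limits

We report no experiments. Instead we check the hypotheses on some examples and show where they are tight.

*Bounded activations.* The learner can verify $M$-boundedness directly. For standard Gaussian inputs, it holds with $M=C\sqrt{\log p}$, with probability at least $1-1/p$, in two basic cases.

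- If $B_l=0$, the base network is random. Each preactivation is then conditionally a centered Gaussian with variance at most $C$.
- If the $B_l$ are arbitrary linear blocks and the $\sigma_l$ are odd, each activation is a centered $C$-Lipschitz function of $x$.

In both cases, Theorem 1 applies for all $s$ up to a constant multiple of $p/\log^2(p/\varepsilon)$.

*Other architectures.* A plain ReLU neuron may never fire, and then its weights cannot be identified. This is why we bound the slopes from below. However, ReLUs and other Lipschitz operations may be placed inside the blocks, with $\sigma_l$ the identity. The perturbation is then a weak random linear connection that bypasses each block.

*The range of $s$.* Consider a leaky ReLU network without biases. Rescaling the incoming and outgoing weights of one hidden neuron changes $2p$ weights and leaves the function unchanged. So in the random case above, the range of $s$ is optimal up to logarithmic factors.

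*The factor $\log p$.* Take one linear layer, standard Gaussian inputs, $s\le p/4$, and $\varepsilon\le1/(3K)$. By [15, Lemma 10.12], there are at least $(p^2/4s)^{s/2}\ge p^{s/2}$ supports of size $s$ whose pairwise intersections are smaller than $s/2$. Put the value $3K\varepsilon/\sqrt s$ on each support. The resulting updates are admissible and more than $2K\varepsilon$ apart.

By Markov's inequality, with probability at least $1/2$, at least half of them satisfy $\|(v_i^T\Delta_1x_i)_i\|\le6K\varepsilon\sqrt n$. Errors of size $\varepsilon$ can round these vectors to $\varepsilon\mathbb Z^n$, which leaves only $O(K)^n$ possible observations. Any method with the accuracy guarantee of Theorem 1 therefore needs $n=\Omega(s\log p/\log K)$.

## IV. Related work and discussion

Recovery of sparse matrices from rank-one sketches is studied in [1], [4], [16]. In those works, the observations are linear in the unknown. Theorem 1 treats an unknown that is spread over several nonlinear layers.

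The closest guarantees for fine-tuning beyond linearization that we know of concern shallow models. Dayi and Chen [17] learn a rank-one update of a two-layer network. Boursier and Flammarion [18] show that fine-tuning can learn new features in a two-layer ReLU network. Declèves, Boursier and Flammarion [19] obtain sparse recovery bounds for diagonal linear networks started from a pretrained predictor. To our knowledge, Theorem 1 is the first polynomial-time recovery guarantee, with optimal sample complexity, for sparse updates of constant norm in all layers of a deep nonlinear network.

Several of our ideas have earlier sources. Arora, Liang and Ma [7] showed that transposed weights approximately reverse a random network. Joshi, Li, Plan and Yılmaz [8] used such a backward pass, without activation derivatives, to recover the *input* of a random network by a convergent iteration. Treating a nonlinearity of a Gaussian projection as a gain plus noise is standard [20]. The update (6) is a thresholded form of the iteration in [10], closely related to that in [11].

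Smoothing alone does not make deep networks easy to learn. Under a cryptographic assumption, depth-three networks with scalar output remain hard after an unknown random perturbation [21]. Our setting differs in that the perturbation is known, and the sketches access an output that is wide compared with the update. Whether either condition can be dropped for sparse updates remains open. In particular, we do not treat a single fixed output neuron. Our constant $K$ also grows rapidly with the depth, and we do not know whether a polynomial dependence is possible.
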